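\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A version of Andreani's conjecture\\ which holds at every local minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every local minimizer of a nonlinear programming problem has a
Fritz John multiplier whose negative curvature on the critical subspace is
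controlled by the growth of one singular value of the Jacobian. This requires
no constraint qualification and no rank condition, and it contains the
conjecture of Andreani, Mart\'inez and Schuverdt proved by Mascarenhas.
For problems with an exact penalty we obtain an estimate for Lagrange
multipliers with the best constant in each dimension, and we identify the only
configuration of the constraints' Hessians which can make the weak second
order condition fail.
\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}\label{nlp}
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & h(x)=0\in\R^m,\\
& g(x)\le 0\in\R^p,
\end{array}
\end{equation}
at a point where the gradients of the constraints may be dependent in an
arbitrary way. We place this point at $0\in\R^n$, suppose that $f$, $h$ and $g$
are of class $C^2$ near it, and discard the inactive constraints. Thus
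$c:=(h,g)$ satisfies $c(0)=0$, and we take $m+p\ge1$. We write
\[
J:=Dc(0),\qquad r:=\rank J,\qquad \cS:=\ker J,\qquad s:=\dim\cS,
\]
and call $\cS$ the critical subspace. Vector norms are Euclidean. The second
derivative at $0$ of a function $\varphi$ is denoted by $\varphi''[u,v]$, and
$\varphi''[u]:=\varphi''[u,u]$.

\begin{definition}[Multipliers]
Let $\cF$ be the closed convex cone of all $\omega=(\lambda_0,\nu)$, with
$\nu=(\lambda,\mu)\in\R^m\times\R^p$, such that
\[
\lambda_0\ge0,\qquad \mu\ge0,\qquad \lambda_0\nabla f(0)+J\T\nu=0,
\]
and put
\[
L_\omega(d):=\lambda_0f''[d]+\nu\cdot c''[d].
\]
The nonzero elements of $\cF$ are the \emph{Fritz John multipliers}, and
$\Lambda:=\{\nu:(1,\nu)\in\cF\}$ is the set of \emph{Lagrange multipliers}.
The \emph{weak second order condition} (WSOC) holds if $L_{(1,\nu)}\ge0$ on
$\cS$ for some $\nu\in\Lambda$.
\end{definition}

In its dual form, the Mangasarian--Fromovitz constraint qualification (MFCQ)
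says that all Fritz John multipliers have $\lambda_0>0$. Examples of Arutyunov
and Anitescu show that it does not imply WSOC at a local minimizer (see
\cite{Anitescu,BHRV}). Andreani, Mart\'inez and Schuverdt \cite{AMS}
conjectured that it does if, in addition,
\begin{equation}\label{rank}
\rank Dc(x)\le r+1\qquad\text{for all $x$ near $0$.}
\end{equation}
After the partial results in \cite{BHRV,Haeser}, Mascarenhas \cite{Masc} proved
this conjecture. The strongest version known to us is due to Andreani, Haeser,
da Rosa and Silveira \cite[Theorem 3.7]{AHRS}, who keep \eqref{rank} and
replace MFCQ by a weaker condition of constant rank type, called C-CRSC.

We show that the conjecture is a particular case of an inequality which needs
neither of its two hypotheses. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote the
singular values of a linear map, completed by zeros. Condition \eqref{rank}
says that $\sigma_{r+2}(Dc(x))$ vanishes near $0$, and we measure its failure
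as follows.

\begin{definition}[The Growth Rate]
We set $\kappa:=0$ if $s=0$, and otherwise
\[
\kappa:=\limsup_{x\to0,\ x\in\cS\setminus\{0\}}
\frac{\sigma_{r+2}(Dc(x))}{\norm{x}}.
\]
\end{definition}

The number $\kappa$ is always finite, and it can be computed from the first two
derivatives of $c$ at $0$ (Lemma \ref{lemRate}).

\begin{theorem}[The General Estimate]\label{thmGeneral}
If $0$ is a local minimizer of problem \eqref{nlp} then there is a Fritz John
multiplier $\omega=(\lambda_0,\nu)$ such that
\[
L_\omega(d)\ge-4\kappa\norm{\nu}\norm{d}^2\qquad\text{for all }d\in\cS.
\]
\end{theorem}

Under \eqref{rank} we have $\kappa=0$, and under MFCQ we may take
$\lambda_0=1$. This recovers Mascarenhas' theorem. The best constant in Theorem
\ref{thmGeneral} lies between $2$ and $4$, and we have not determined it.
Our next two results are optimal. They concern Lagrange multipliers, and use
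the following mild hypothesis, also known as calmness.

\begin{definition}[Exact Penalty]
Problem \eqref{nlp} has an \emph{exact penalty}, with parameter $\rho>0$, if
$0$ is a local minimizer of $f+\rho\norm{(h,\max\{g,0\})}$. In this case we
write $\Lambda_\rho:=\{\nu\in\Lambda:\norm{\nu}\le\rho\}$.
\end{definition}

\begin{theorem}[The Sharp Estimate]\label{thmSharp}
Suppose that $s\ge1$ and that problem \eqref{nlp} has an exact penalty with
parameter $\rho$. Then there is $\nu\in\Lambda_\rho$ such that
\[
L_{(1,\nu)}(d)\ge-\sqrt{2-2/s}\;R\,\kappa\norm{d}^2
\qquad\text{for all }d\in\cS,
\]
where $R$ is the radius of the smallest ball containing $\Lambda_\rho$.
For each $s\ge2$ the constant $\sqrt{2-2/s}$ cannot be reduced, even for
problems which satisfy MFCQ.
\end{theorem}

WSOC itself also holds far beyond condition \eqref{rank}. Let $\cV$ be the
space of quadratic forms $d\mapsto\nu\cdot c''[d]$ on $\cS$ with $J\T\nu=0$.
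We say that two quadratic forms $\varphi_1,\varphi_2$ are a \emph{harmonic
pair} if there are vectors $u,v$ such that, for all $\alpha,\beta\in\R$,
\[
\varphi_1(\alpha u+\beta v)=\alpha^2-\beta^2
\qquad\text{and}\qquad
\varphi_2(\alpha u+\beta v)=\alpha\beta.
\]
Such a pair is behind the examples of Arutyunov and Anitescu, and it turns out
to be behind every other one.

\begin{theorem}[The Only Obstruction]\label{thmOnly}
If problem \eqref{nlp} has an exact penalty and $\cV$ contains no harmonic pair
then WSOC holds. Conversely, every space of quadratic forms on $\R^s$ which
contains a harmonic pair is the space $\cV$ of a problem in which $0$ is a
minimizer, MFCQ holds and WSOC fails.
\end{theorem}

The nonzero combinations of $\alpha^2-\beta^2$ and $\alpha\beta$ are
indefinite, and these two forms have no common factor. Hence $\cV$ contains no
harmonic pair if $\dim\cV\le1$, or if $\dim\cV=2$ and $\cV$ contains a nonzero
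semidefinite form, or if the forms in $\cV$ share a linear factor. Condition
\eqref{rank} leads to the first case, by Lemma \ref{lemLine} below. The third
case includes the constraints $\pm w_0w_j\le z$, $j=1,\dots,k$, for which the
rank increases by $k$.

For problems which do satisfy \eqref{rank}, Theorems \ref{thmGeneral} and
\ref{thmOnly} give the following.

\begin{corollary}[Rank Plus One]\label{corRank}
If $0$ is a local minimizer of problem \eqref{nlp} and \eqref{rank} holds then
$L_\omega\ge0$ on $\cS$ for some Fritz John multiplier $\omega$. Moreover, WSOC
holds in each of these cases:
\begin{enumerate}
\item[(a)] the problem has an exact penalty;
\item[(b)] no Fritz John multiplier with $\lambda_0=0$ has $L_\omega\ge0$ on
$\cS$.
\end{enumerate}
\end{corollary}

Case (a) contains \cite[Theorem 3.7]{AHRS}, as we explain in Section
\ref{secDescent}. Case (b) covers constraints like $x_1x_2=0$, for which even
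Abadie's constraint qualification fails.

There are other ways to obtain second order conditions with one multiplier.
Baccari and Trad \cite{BT}, Haeser \cite{Haeser} and Song and Xia \cite{SX}
assume MFCQ and use Yuan's lemma \cite{Yuan} or its extensions, which apply when
the Hessians of the Lagrangian span a space of small dimension. Without
constraint qualifications, Arutyunov \cite{Arutyunov} and Arutyunov and
Karamzin \cite{AK} bound the \emph{number} of negative eigenvalues of some
$L_\omega$ in terms of the number of constraints. We bound their \emph{size},
with constants which do not depend on the number of constraints. Theorem
\ref{thmOnly} is close to the work of Argue, K{\i}l{\i}n\c{c}-Karzan and Wang
\cite{AKW} on cones generated by matrices of rank one, where semidefinite
combinations and common linear factors already appear as sufficient
conditions, and are shown to be necessary in the case of two forms.

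Section \ref{secCurv} expresses $\kappa$ in terms of the Hessians of the
constraints, and Section \ref{secDescent} extracts from local minimality the
information that we need. Theorem \ref{thmGeneral} is proved in Section
\ref{secGeneral}, and Theorems \ref{thmSharp} and \ref{thmOnly} in Section
\ref{secLagrange}. Three lemmas about quadratic maps are stated where they are
needed and proved in the appendix.

\section{The curvature of the constraints}\label{secCurv}
Let $\cN:=\ker J\T$ be the space of linear relations among the gradients of the
constraints, and let $\Pi$ be the orthogonal projection of $\R^{m+p}$ onto
$\cN$. We work with the symmetric bilinear map
\[
q:\cS\times\cS\to\cN,\qquad q(u,v):=\Pi\,c''[u,v],
\]
and write $q(u):=q(u,u)$. Note that $\cV=\{\nu\cdot q:\nu\in\cN\}$. The map $q$
has the role of the Hessians of the redundant constraints in the canonical form
of \cite{Masc}. Since we care about constants, we use orthogonal projections
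instead of a nonlinear change of variables. In this section $s\ge1$.

\begin{lemma}[A formula for the growth rate]\label{lemRate}
The number $\kappa$ is the maximum, over the unit vectors $v\in\cS$, of the
second singular value of the linear map $q(\cdot,v):\cS\to\cN$.
\end{lemma}

\begin{proof}
With respect to the splittings $\R^n=\cS^\perp\oplus\cS$ and
$\R^{m+p}=\cN^\perp\oplus\cN$ we have, as $t\downarrow0$ and uniformly for unit
$v\in\cS$,
\[
Dc(tv)=\begin{pmatrix}J_0+O(t)&O(t)\\ O(t)&t\,q(\cdot,v)+o(t)\end{pmatrix},
\]
where $J_0$ is an invertible $r\times r$ matrix. Block Gaussian elimination
turns this matrix into
\[
\begin{pmatrix}J_0+O(t)&0\\ 0&t\,q(\cdot,v)+o(t)\end{pmatrix}.
\]
The elimination multiplies on both sides by matrices $I+O(t)$, so it changes
each singular value by a factor $1+O(t)$. For small $t$ the $r$ largest
singular values of the last matrix come from its first block. Therefore
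$\sigma_{r+2}(Dc(tv))=t\,\sigma_2(q(\cdot,v))+o(t)$, uniformly in $v$.
\end{proof}

A key step in \cite{Masc} shows that under \eqref{rank} the components of $q$
are multiples of a single quadratic form. The next lemma is a stable version of
that fact.

\begin{lemma}[Hessians near a line]\label{lemLine}
There is a unit vector $e\in\R^{m+p}$ such that
\[
\norm{q(x)-(e\cdot q(x))\,e}\le2\kappa\qquad\text{for all unit }x\in\cS.
\]
\end{lemma}

As a consequence, all the forms $L_\omega$ are close to combinations of two
fixed forms. Indeed, let $\nu^0:=-(J\T)^+\nabla f(0)$, where ${}^+$ denotes the
pseudoinverse. If $\omega=(\lambda_0,\nu)\in\cF$ then
$\nu-\Pi\nu=(J\T)^+J\T\nu=\lambda_0\nu^0$. Defining
\[
a(x):=f''[x]+\nu^0\cdot c''[x]\qquad\text{and}\qquad b(x):=e\cdot q(x),
\]
we get $L_\omega=\lambda_0a+\nu\cdot q$ on $\cS$, and Lemma \ref{lemLine} yields
\begin{equation}\label{two}
\left|L_\omega(x)-\lambda_0a(x)-(\nu\cdot e)\,b(x)\right|\le2\kappa\norm{\nu}
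\end{equation}
for all $\omega\in\cF$ and all unit $x\in\cS$.

\section{Descent directions and exact penalties}\label{secDescent}
The two lemmas in this section are variations on classical second order
conditions (see \cite{BS}), and we prove them in the form in which they are
used. The first one allows dependent equality constraints. Its hypothesis (ii)
is a version of Avakov's $2$-regularity \cite{Avakov}.

\begin{lemma}[The Descent Lemma]\label{lemDescent}
The point $0$ is not a local minimizer of problem \eqref{nlp} if there is
$d\in\cS$ such that
\begin{enumerate}
\item[(i)] either $\nabla f(0)$ is orthogonal to $\cS$ or
$\nabla f(0)\cdot d<0$;
\item[(ii)] the vectors $Dh(0)w+h''[d,u]$, with $w\in\R^n$ and $u\in\cS$, fill
$\R^m$;
\item[(iii)] $L_\omega(d)\le0$ for all $\omega\in\cF$, with strict inequality
when $(\lambda_0,\mu)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following linear system in $(w,\tau)\in\R^n\times\R$:
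\begin{gather*}
\tau>0,\qquad Df(0)w+\tau f''[d]<0,\\
Dg(0)w+\tau g''[d]<0,\qquad Dh(0)w+\tau h''[d]=0.
\end{gather*}
If it had no solution, Motzkin's theorem of the alternative would give
$\zeta\ge0$ and $\omega\in\cF$ with $(\zeta,\lambda_0,\mu)\ne0$ and
$L_\omega(d)=\zeta$, which contradicts (iii). By homogeneity, there is a
solution of the form $(w_0,1/2)$.

For $\varphi\in\{f,g,h\}$ and $(u,w)\in\cS\times\R^n$ let
$\Phi_\varphi(u,w):=D\varphi(0)w+\frac12\varphi''[u]$. By Taylor's formula,
\begin{equation}\label{taylor}
\varphi(tu+t^2w)=\varphi(0)+t\,D\varphi(0)u+t^2\Phi_\varphi(u,w)+o(t^2)
\end{equation}
uniformly for bounded $(u,w)$, and the term linear in $t$ vanishes for $g$ and
$h$. At $(d,w_0)$ we have $\Phi_f<0$, $\Phi_g<0$ and $\Phi_h=0$, and by (ii)
the derivative of $\Phi_h$ has a right inverse $B:\R^m\to\cS\times\R^n$. Put
$(u_y,w_y):=(d,w_0)+By$, so that $\Phi_h(u_y,w_y)=y+o(\norm y)$. Using (i),
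choose $\varepsilon>0$ such that $\norm y\le\varepsilon$ implies
\[
\norm{\Phi_h(u_y,w_y)-y}\le\varepsilon/2,\quad
\Phi_f(u_y,w_y)<0,\quad \Phi_g(u_y,w_y)<0,\quad Df(0)u_y\le0.
\]
By \eqref{taylor}, for every small $t>0$ the continuous map
$y\mapsto y-t^{-2}h(tu_y+t^2w_y)$ sends the ball $\norm y\le\varepsilon$ into
itself. Brouwer's theorem gives a fixed point $y$, and $x_t:=tu_y+t^2w_y$
satisfies $h(x_t)=0$. Since the ball is compact, \eqref{taylor} also gives
$g(x_t)<0$ and $f(x_t)<f(0)$ for small $t$, and $x_t\to0$ as $t\downarrow0$.
\end{proof}

\begin{lemma}[The Penalty Lemma]\label{lemPenalty}
If problem \eqref{nlp} has an exact penalty with parameter $\rho$ then for each
$d\in\cS$ there is $\nu\in\Lambda_\rho$ with $L_{(1,\nu)}(d)\ge0$. In
particular, $\Lambda_\rho$ is not empty.
\end{lemma}

\begin{proof}
The penalty function equals $P=f+\max_{\nu\in\mathcal B}\nu\cdot c$, where
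$\mathcal B:=\{\nu:\norm\nu\le\rho,\ \mu\ge0\}$. Since
$P(td)=P(0)+t\nabla f(0)\cdot d+O(t^2)$ for both signs of $t$, we have
$\nabla f(0)\cdot d=0$. Expanding $P(td+t^2w/2)\ge P(0)$ to second order we
then obtain
\[
\max_{\nu\in\mathcal B}
\left\{(\nabla f(0)+J\T\nu)\cdot w+f''[d]+\nu\cdot c''[d]\right\}\ge0
\qquad\text{for all }w\in\R^n.
\]
The expression in braces is affine in $\nu$ and in $w$, and $\mathcal B$ is
compact and convex. By the minimax theorem \cite[Corollary 37.3.2]{Rock}, a
single $\nu\in\mathcal B$ makes it nonnegative for all $w$. For this $\nu$ we
have $\nabla f(0)+J\T\nu=0$ and $L_{(1,\nu)}(d)\ge0$.
\end{proof}

Since $f$ is locally Lipschitz, there is an exact penalty at any local minimizer
where the \emph{error bound} holds, that is, where the distance to the feasible
set is locally at most a multiple of $\norm{(h,\max\{g,0\})}$. For $C^2$
constraints the error bound follows from the condition CRSC of \cite{AHSS},
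which is weaker than MFCQ. It also follows from C-CRSC
\cite[Definition 3.3]{AHRS}. Indeed, under C-CRSC a subsystem of the
constraints satisfies CRSC and its solutions near $0$ form a manifold, and the
restriction of the full system to this manifold satisfies CRSC. The error bound
of the subsystem takes a point to the manifold, and that of the restricted
system takes it from there to the feasible set. This is why Corollary
\ref{corRank} contains the result of \cite{AHRS}.

\section{A proof of the General Estimate}\label{secGeneral}
By \eqref{two}, each multiplier corresponds approximately to a direction in the
plane spanned by $a$ and $b$. We follow the lowest eigenvectors as this
direction turns, and use connectedness to reach a vector to which the Descent
Lemma applies. Following the lowest eigenvectors of a pencil is a familiar way
to prove Yuan's lemma. Here the argument has to accommodate the error in
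\eqref{two} and cones $\cF$ which contain a line.

If $s=0$ then Theorem \ref{thmGeneral} is the first order theorem of Fritz
John. Let $s\ge1$ and suppose that the theorem fails. Then for every
$\omega\in\cF\setminus\{0\}$ there is a unit vector $y_\omega\in\cS$ with
\begin{equation}\label{fail}
L_\omega(y_\omega)<-4\kappa\norm\nu.
\end{equation}
Put $\ell(\omega):=(\lambda_0,\nu\cdot e)\in\R^2$. By \eqref{two} and
\eqref{fail},
\begin{equation}\label{nonzero}
\ell(\omega)\ne0\qquad\text{for all }\omega\in\cF\setminus\{0\}.
\end{equation}
As $\lambda_0\ge0$, the polar angle $\vartheta(\omega)$ of $\ell(\omega)$ is a
continuous function from $\cF\setminus\{0\}$ to $\mathcal I:=[-\pi/2,\pi/2]$.

Let $\Gamma$ be the compact set of pairs $(\theta,x)$ such that
$\theta\in\mathcal I$ and $x$ minimizes $a\cos\theta+b\sin\theta$ on the unit
sphere of $\cS$. It has two properties.

\begin{enumerate}
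\item[(P1)] \emph{If $(\theta,x)\in\Gamma$, $\omega\in\cF\setminus\{0\}$ and
$\vartheta(\omega)=\theta$ then $L_\omega(x)<0$.}

In fact, $x$ minimizes $\lambda_0a+(\nu\cdot e)b$ on the unit sphere, and using
\eqref{two} twice we get
$L_\omega(x)\le L_\omega(y_\omega)+4\kappa\norm\nu<0$.

\item[(P2)] \emph{The set $\Gamma$ is not the union of two disjoint nonempty
closed sets which are invariant under $(\theta,x)\mapsto(\theta,-x)$.}

In fact, the fiber of $\Gamma$ over each $\theta$ is the unit sphere of an
eigenspace. It is either connected or a pair of antipodal points, so it would
lie in one of the two sets. Their projections would then split $\mathcal I$
into two disjoint nonempty compact sets.
\end{enumerate}

We now find $d$ satisfying the hypotheses of the Descent Lemma, which
contradicts the minimality of $0$.

\medskip\noindent\textbf{Case 1: $Dh(0)$ has rank $m$.}
Here $\cF\cap(-\cF)=\{0\}$, so $\cF\setminus\{0\}$ is convex. Hence, for each
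$x\in\cS$, the set
\[
\cF_x:=\{\omega\in\cF\setminus\{0\}:L_\omega(x)\ge0\}
\]
is convex. We claim that $\cF_d$ is empty for some unit vector $d\in\cS$.

Suppose not. For $(\theta,x)\in\Gamma$ the set $\vartheta(\cF_x)$ is then a
nonempty interval, which does not contain $\theta$ by (P1). Put $(\theta,x)$ in
$\Gamma_+$ if this interval lies above $\theta$, and in $\Gamma_-$ if it lies
below. These sets partition $\Gamma$ and are invariant under the change of sign
of $x$. The fiber over $-\pi/2$ is in $\Gamma_+$ and the fiber over $\pi/2$ is
in $\Gamma_-$. To see that $\Gamma_+$ is closed, let
$(\theta_k,x_k)\in\Gamma_+$ converge to $(\theta,x)$ and take unit vectors
$\omega_k\in\cF_{x_k}$. An accumulation point $\omega$ of the $\omega_k$
belongs to $\cF_x$ and has $\vartheta(\omega)\ge\theta$, so
$(\theta,x)\notin\Gamma_-$. In the same way $\Gamma_-$ is closed. This
contradicts (P2) and proves the claim.

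Thus $L_\omega(d)<0$ for all unit $\omega\in\cF$, and by compactness this
remains true under small changes of $d$. If $\nabla f(0)$ is not orthogonal to
$\cS$, we perturb $d$ in $\cS$ and change its sign, if needed, to get
$\nabla f(0)\cdot d<0$. Now (i) and (iii) hold, and (ii) holds because $Dh(0)$
is onto.

\medskip\noindent\textbf{Case 2: $Dh(0)$ has rank less than $m$.}
Take $\lambda^*\ne0$ with $Dh(0)\T\lambda^*=0$ and let
$\eta:=(0,\lambda^*,0)$. The whole line $\R\eta$ lies in $\cF$, and by
\eqref{nonzero} we can scale $\eta$ so that $\ell(\eta)=(0,1)$. If
$\omega\in\cF$ has $\lambda_0=0$ then $\omega-(\nu\cdot e)\eta$ belongs to
$\cF$ and to the kernel of $\ell$. By \eqref{nonzero} again,
\begin{equation}\label{line}
\{\omega\in\cF:\lambda_0=0\}=\R\eta.
\end{equation}
In particular, the range of $Dh(0)$ is the hyperplane orthogonal to
$\lambda^*$.

Let $E$ be the quadratic form $L_\eta=\lambda^*\cdot h''$ on $\cS$. Applying
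(P1) to $\eta$ and $-\eta$ we see that $E$ is negative on the fiber of $\Gamma$
over $\pi/2$ and positive on the fiber over $-\pi/2$. Call $d\in\cS$ a
\emph{regular zero} if $E(d)=0$ and $\lambda^*\cdot h''[d,u]\ne0$ for some
$u\in\cS$. Every regular zero satisfies (ii). Moreover, the regular zeros span
$\cS$. To see this, diagonalize $E$ in a basis of vectors $u_i$, $v_j$, $z_k$
on which it takes the values $1$, $-1$, $0$. There are vectors of the first two
kinds because $E$ is indefinite, and all $u_i\pm v_j$ and $u_1+v_1+z_k$ are
regular zeros.

If $\cF=\R\eta$ then every regular zero satisfies (iii). Since the regular
zeros span $\cS$ and are closed under change of sign, one of them satisfies
(i), as required.

Otherwise some multiplier has $\lambda_0>0$. Then $\nabla f(0)$ is orthogonal
to $\cS$, and (i) holds for all $d\in\cS$. By (P2) there is
$(\theta,d)\in\Gamma$ with $E(d)=0$, and necessarily $|\theta|<\pi/2$. By (P1),
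$L_\omega(d)<0$ for all $\omega$ in the compact set
\[
\mathcal G:=\{\omega\in\cF:\norm\omega=1,\ \vartheta(\omega)=\theta\}.
\]
If $d$ is not a regular zero then it lies in the kernel of the bilinear form of
$E$. Adding to it a small nonzero multiple of a regular zero produces a regular
zero and preserves these strict inequalities, so we can assume that $d$ is
regular. Since $|\theta|<\pi/2$, each $\omega\in\cF$ with $\lambda_0>0$ can be
written as $t\omega'+t'\eta$ with $t>0$, $t'\in\R$ and $\omega'\in\mathcal G$.
Hence $L_\omega(d)=tL_{\omega'}(d)<0$. Together with \eqref{line}, this gives
(iii) and completes the proof of Theorem \ref{thmGeneral}. \qed

\medskip
One cannot always take $\lambda_0=1$ in Theorem \ref{thmGeneral}, even if
Lagrange multipliers exist (see also \cite[Example 3.10]{AHRS}).

\begin{example}[Abadie's condition is not enough]
Minimize $x_2$ subject to $-x_2-x_1^2\le0$ and $-x_2^3\le0$. The feasible set
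and the linearized cone are both the half plane $x_2\ge0$, and \eqref{rank}
holds with $r=1$. The subspace $\cS$ is the $x_1$ axis, and
$L_\omega(d)=-2\lambda_0d_1^2$ for every $\omega\in\cF$.
\end{example}

\section{A proof of the results on Lagrange multipliers}\label{secLagrange}
Suppose now that problem \eqref{nlp} has an exact penalty with parameter
$\rho$. The set $\Lambda_\rho$ is compact, convex and nonempty, so WSOC holds
if $s=0$. Let $s\ge1$, identify $\cS$ with $\R^s$ by an orthonormal basis, and
let $M_\nu$ be the symmetric matrix of $L_{(1,\nu)}$ on $\cS$. Let $\mathcal D$
be the set of positive semidefinite $s\times s$ matrices of trace one. By the
minimax theorem,
\begin{equation}\label{minimax}
\max_{\nu\in\Lambda_\rho}\ \min_{\norm d=1}d\T M_\nu d
=\max_{\nu\in\Lambda_\rho}\ \min_{X\in\mathcal D}\tr(M_\nu X)
=\min_{X\in\mathcal D}\ \max_{\nu\in\Lambda_\rho}\tr(M_\nu X).
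\end{equation}

Let $\bar\nu$ be the center of the smallest ball containing $\Lambda_\rho$. We
have $\bar\nu\in\Lambda_\rho$, because projecting a point onto a closed convex
set does not increase its distance to the points of the set. For
$\nu\in\Lambda_\rho$ the difference $\nu-\bar\nu$ belongs to $\cN$, and so
\[
x\T M_\nu x=x\T M_{\bar\nu}x+(\nu-\bar\nu)\cdot q(x).
\]
The function $\psi(z):=\max_{\nu\in\Lambda_\rho}(\nu-\bar\nu)\cdot z$ is
positively homogeneous and Lipschitz with constant $R$, and the Penalty Lemma
says that $x\T M_{\bar\nu}x+\psi(q(x))\ge0$ for all $x\in\cS$.

By a \emph{decomposition} of $X\in\mathcal D$ we mean a finite sum
$X=\sum t_ix_ix_i\T$ with $t_i>0$ and $\norm{x_i}=1$. Then $\sum t_i=1$, and we
write $\bar q:=\sum t_iq(x_i)$. For any decomposition,
\begin{equation}\label{gap}
\max_{\nu\in\Lambda_\rho}\tr(M_\nu X)
=\sum_i t_i\,x_i\T M_{\bar\nu}x_i+\psi(\bar q)
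\ge\psi(\bar q)-\sum_i t_i\,\psi(q(x_i)).
\end{equation}
It remains to choose the decomposition well.

\begin{lemma}[Decomposition with small variance]\label{lemVariance}
Every $X\in\mathcal D$ has a decomposition such that
\[
\sum_i t_i\norm{q(x_i)-\bar q}^2\le(2-2/s)\,\kappa^2.
\]
\end{lemma}

For this decomposition, the Cauchy--Schwarz inequality shows that the right
hand side of \eqref{gap} is at least
\[
-R\sum_i t_i\norm{q(x_i)-\bar q}\ge-\sqrt{2-2/s}\;R\,\kappa,
\]
and \eqref{minimax} yields the estimate in Theorem \ref{thmSharp}.

\begin{lemma}[Aligned decomposition]\label{lemAligned}
If $\cV$ contains no harmonic pair then every $X\in\mathcal D$ has a
decomposition in which all the $q(x_i)$ are nonnegative multiples of one
vector.
\end{lemma}

For this decomposition the right hand side of \eqref{gap} is zero, since $\psi$
is positively homogeneous, and \eqref{minimax} yields the first assertion of
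Theorem \ref{thmOnly}. The next two examples prove the remaining assertions of
both theorems.

\begin{example}[The constants]
Fix $s\ge2$ and $0<\delta<1/4$, and put $\tau:=1-1/s-\delta$. Identify the
symmetric $s\times s$ matrices of trace zero, with the Frobenius inner product,
with $\R^m$. For $w\in\R^s$ let $U(w):=ww\T-\norm w^2I/s$. Choose unit vectors
$u_1,\dots,u_p$ such that $\max_i(u_i\cdot w)^2\ge(1-\delta)\norm w^2$ for all
$w$. In the variables $(w,Y,z)\in\R^s\times\R^m\times\R$ consider the problem
\[
\begin{array}{ll}
\text{minimize}& z-\tau\norm w^2/2\\
\text{subject to}& U(w)/2-Y=0,\\
& (U(u_i)\cdot Y-z)/\delta\le0,\qquad i=1,\dots,p.
\end{array}
\]
Since $U(u_i)\cdot U(w)=(u_i\cdot w)^2-\norm w^2/s$, the feasible points
satisfy $z\ge\tau\norm w^2/2$, and $0$ is a minimizer. MFCQ holds, so there is
an exact penalty, and $\cS$ is the space of the variable $w$. The Lagrange
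multipliers are given by
\[
\mu\ge0,\qquad \sum_i\mu_i=\delta,\qquad
\lambda=\sum_i(\mu_i/\delta)\,U(u_i).
\]
They satisfy $\norm\lambda\le\sqrt{1-1/s}$ and $\norm\mu\le\delta$, so that
$R\le\sqrt{1-1/s}+\delta$. For orthonormal $u,v\in\cS$ we have
\[
\norm{q(u,v)}\le\norm{(uv\T+vu\T)/2}=1/\sqrt2.
\]
Thus $q(\cdot,v)$ has norm at most $1/\sqrt2$ on a hyperplane, and Lemma
\ref{lemRate} gives $\kappa\le1/\sqrt2$. On the other hand
$M_\nu=\lambda-\tau I$ and $\tr\lambda=0$, so every $M_\nu$ has an eigenvalue
less than or equal to $-\tau$. Any constant $C$ for which Theorem
\ref{thmSharp} holds in dimension $s$ must therefore satisfy
\[
1-1/s-\delta\le C\left(\sqrt{1-1/s}+\delta\right)/\sqrt2.
\]
Letting $\delta\to0$ we obtain $C\ge\sqrt{2-2/s}$.

When $s=2$ the eigenvalues of $\lambda$ are $\pm t$, where
$t=\norm\lambda/\sqrt2\le1/2$. The least eigenvalue of $M_\nu$ is $-(\tau+t)$,
while $\kappa\norm\nu\le t+\delta$. Since
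$(\tau+t)/(t+\delta)\ge(1-\delta)/(1/2+\delta)$, the constant in Theorem
\ref{thmGeneral} cannot be less than $2$.
\end{example}

\begin{example}[Harmonic pairs]
Consider a space of quadratic forms on $\R^s$ with a basis
$\varphi_1,\dots,\varphi_k$ in which $\varphi_1,\varphi_2$ is a harmonic pair.
Choose linear coordinates $w$ in which these two forms restrict to
$w_1^2-w_2^2$ and $w_1w_2$ on the plane of the first two coordinates. Their
common unit zeros form a compact set disjoint from this plane. Hence, for $T$
large, the form
\[
A(w):=-w_1^2-w_2^2+T\sum_{i>2}w_i^2
\]
is positive on that set. By compactness again, there is $K>0$ such that
$A+K(|\varphi_1|+|\varphi_2|)\ge0$ on $\R^s$. It follows that $0$ solves the
problem
\[
\text{minimize }\ A(w)+K(z_1+z_2)\quad\text{subject to}\quad
\pm\varphi_j(w)-z_j\le0,\quad j=1,\dots,k.
\]
MFCQ holds, $\cS=\{z=0\}$, and $\cV$ is the span of the $\varphi_j$. The
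Lagrange multipliers of the constraints with $j>2$ vanish, so each
$L_{(1,\nu)}$ has the form $2(A+\alpha\varphi_1+\beta\varphi_2)$. Its values at
the first two coordinate vectors add up to $-4$, and WSOC fails.
\end{example}

This completes the proofs of Theorems \ref{thmSharp} and \ref{thmOnly}. \qed

\appendix
\section{Linear Algebra}
We prove Lemmas \ref{lemLine}, \ref{lemVariance} and \ref{lemAligned}, in this
order. The last two proofs modify a decomposition two vectors at a time, as
Sturm and Zhang \cite{SZ} do for a single quadratic form. Decompositions which
extremize a variance are also studied in quantum information theory \cite{TP}.
We will use the following remark: if $\chi$ is continuous on the unit sphere
then $\sum t_i\chi(x_i)$ attains its minimum over the decompositions of a given
$X\in\mathcal D$. This is so because the convex hull of the compact set
$\{(xx\T,\chi(x)):\norm x=1\}$ is compact.

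\begin{proof}[Proof of Lemma \ref{lemLine}]
If $q=0$ then any $e$ will do. Otherwise let $\gamma>0$ be the maximum of
$\norm{q(x)}$ on the unit sphere, attained at $x_1$, and put
$e:=q(x_1)/\gamma$. For each unit $\nu$ the eigenvalues of the form
$\nu\cdot q$ lie in $[-\gamma,\gamma]$, and therefore
$\norm{q(u,v)}\le\gamma$ for all unit $u,v$.

We must show that $|e'\cdot q(x)|\le2\kappa$ for all unit vectors $e'\perp e$
and $x\in\cS$. This is clear if $x=\pm x_1$. Otherwise let $x_1,x_2$ be an
orthonormal basis of the plane spanned by $x_1$ and $x$. As $x_1$ maximizes
$e\cdot q$ on the sphere, it is an eigenvector of this form, and the matrices of
$e\cdot q$ and $e'\cdot q$ on the plane have the form
\[
H=\begin{pmatrix}\gamma&0\\0&\alpha\end{pmatrix}
\qquad\text{and}\qquad
H'=\begin{pmatrix}0&\beta\\ \beta&2\delta\end{pmatrix}.
\]
For a unit vector $z$ in the plane, the matrix with rows $(Hz)\T$ and $(H'z)\T$
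is obtained from $q(\cdot,z)$ by a restriction and an orthogonal projection.
Its first singular value is at most $\gamma$ and, by Lemma \ref{lemRate}, its
second one is at most $\kappa$. Dividing its determinant by $\gamma$ we get
\[
\left|\beta z_1^2+2\delta z_1z_2-(\alpha\beta/\gamma)z_2^2\right|\le\kappa
\qquad\text{for all unit }z.
\]
The symmetric matrix of this quadratic form thus has spectral norm at most
$\kappa$, and its first column gives $\sqrt{\beta^2+\delta^2}\le\kappa$. The
eigenvalues $\delta\pm\sqrt{\beta^2+\delta^2}$ of $H'$ then have absolute value
at most $2\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemVariance}]
Take a decomposition which minimizes $\sum t_i\norm{q(x_i)}^2$. We claim that
\begin{equation}\label{pair}
\norm{q(x_i)-q(x_j)}^2\le4\kappa^2\left(1-(x_i\cdot x_j)^2\right)
\qquad\text{for all }i,j.
\end{equation}
This proves the lemma, because $\tr(X^2)\ge1/s$ and
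\[
\sum_i t_i\norm{q(x_i)-\bar q}^2
=\frac12\sum_{i,j}t_it_j\norm{q(x_i)-q(x_j)}^2
\le2\kappa^2\left(1-\tr(X^2)\right).
\]

To prove \eqref{pair} we can assume that $x_i$ and $x_j$ span a plane. Given an
orthonormal basis $e_1,e_2$ of it, put
\[
z(\phi):=\cos\phi\,e_1+\sin\phi\,e_2
\qquad\text{and}\qquad
\xi(\phi):=(\cos2\phi,\sin2\phi).
\]
The matrix $z(\phi)z(\phi)\T$ is an affine function of $\xi(\phi)$, and so
\begin{equation}\label{ellipse}
q(z(\phi))=q_0+G\,\xi(\phi)
\end{equation}
for a vector $q_0$ and a matrix $G$ with two columns. A rotation of the basis
multiplies $G$ on the right by a rotation through twice the angle. We can
therefore assume that the columns of $G$ are orthogonal, with norms
$\alpha\ge\beta$. On the unit circle,
\begin{equation}\label{cost}
\norm{q_0+G\xi}^2
=\norm{q_0}^2+\beta^2+2\,q_0\cdot G\xi+(\alpha^2-\beta^2)\,\xi_1^2.
\end{equation}

Let $\xi^i$ and $\xi^j$ be the points of the circle which correspond to $x_i$
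and $x_j$, and let $\bar\xi:=(t_i\xi^i+t_j\xi^j)/(t_i+t_j)$. The point
$\bar\xi$ is also a convex combination of the two points of the circle with
first coordinate $\bar\xi_1$. Moving the weight $t_i+t_j$ to these two points,
in the proportions of that combination, gives another decomposition of $X$.
By \eqref{cost}, its cost is strictly smaller if $\alpha>\beta$ and
$\xi^i_1\ne\xi^j_1$. Hence either $\alpha=\beta$ or $\xi^i_1=\xi^j_1$, and in
both cases
\[
\norm{q(x_i)-q(x_j)}^2=\beta^2\norm{\xi^i-\xi^j}^2
=4\beta^2\left(1-(x_i\cdot x_j)^2\right).
\]

It remains to show that $\beta\le\kappa$, and we can assume that $\beta>0$.
Then $G^+G=I$ and $G^+$ has spectral norm $1/\beta$. Choose $\phi$ and
$\tau\ge0$ such that $G^+q_0=\tau\,\xi(\phi)$, and put $v:=z(\phi)$ and
$u:=z'(\phi)$. These vectors are orthonormal, and Equation \eqref{ellipse} and
its derivative give
\[
G^+q(v,v)=(1+\tau)(\cos2\phi,\sin2\phi),\qquad
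G^+q(u,v)=(-\sin2\phi,\cos2\phi).
\]
The two vectors on the right hand sides are orthogonal and have norm at least
one. Therefore
\[
\norm{q(y,v)}\ge\beta\norm{G^+q(y,v)}\ge\beta\norm y
\]
for all $y$ in the plane. This shows that $\sigma_2(q(\cdot,v))\ge\beta$, and
Lemma \ref{lemRate} yields $\beta\le\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemAligned}]
Take a decomposition which minimizes $\sum t_i\norm{q(x_i)}$ and put
$y_i:=\sqrt{t_i}\,x_i$. Then $\sum\norm{q(y_i)}$ is minimal among all the
representations $X=\sum y_iy_i\T$. By the equality case of the triangle
inequality, it suffices to show that
\begin{equation}\label{triangle}
\norm{q(y_i)}+\norm{q(y_j)}\le\norm{q(y_i)+q(y_j)}\qquad\text{for all }i,j.
\end{equation}
This is clear if $y_i$ and $y_j$ are parallel, so let them span a plane
$\mathcal P$. On the three dimensional space of symmetric operators of
$\mathcal P$ there is a linear map $Q$, with values in $\cN$, such that
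$Q(zz\T)=q(z)$ for all $z\in\mathcal P$.

We claim that $\ker Q$ contains an operator $Z\ne0$ which is not definite.
Suppose not. Every space of symmetric operators of dimension two or more
contains a nonzero element of trace zero, so $\ker Q$ is either $\{0\}$ or a
line spanned by a definite operator. In both cases
$\ker Q\subset\R(uu\T+vv\T)$ for some basis $u,v$ of $\mathcal P$. Consider the
two linear functionals which send $zz\T$, for $z=\alpha u+\beta v$, to
$\alpha^2-\beta^2$ and to $\alpha\beta$. They vanish at $uu\T+vv\T$, and hence
on $\ker Q$. They are thus of the form $\nu_1\cdot Q$ and $\nu_2\cdot Q$ with
$\nu_1,\nu_2\in\cN$. But then $\nu_1\cdot q$ and $\nu_2\cdot q$ are a harmonic
pair in $\cV$, and this contradiction proves the claim.

Diagonalizing $Z$ and the positive definite operator $y_iy_i\T+y_jy_j\T$
simultaneously by congruence, we find $y,\tilde y\in\mathcal P$ and
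$\alpha,\beta\ge0$, not both zero, such that
\[
y_iy_i\T+y_jy_j\T=yy\T+\tilde y\tilde y\T
\qquad\text{and}\qquad
Z=\alpha\,yy\T-\beta\,\tilde y\tilde y\T.
\]
From $Q(Z)=0$ we get $\alpha\,q(y)=\beta\,q(\tilde y)$, and so
\[
\norm{q(y)}+\norm{q(\tilde y)}=\norm{q(y)+q(\tilde y)}=\norm{q(y_i)+q(y_j)}.
\]
Replacing $y_i,y_j$ by $y,\tilde y$ gives another representation of $X$, and
\eqref{triangle} follows from minimality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHRS} R. Andreani, G. Haeser, M. da Rosa and T. P. Silveira,
\emph{Directional rank conditions and multiplier-independent second-order
optimality in nonlinear programming}, arXiv:2612.11373 (2026).

\bibitem{AHSS} R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva,
\emph{Two new weak constraint qualifications and applications},
SIAM J. Optim. 22 (2012), 1109--1135.

\bibitem{AMS} R. Andreani, J. M. Mart\'inez and M. L. Schuverdt,
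\emph{On second-order optimality conditions for nonlinear programming},
Optimization 56 (2007), 529--542.

\bibitem{Anitescu} M. Anitescu,
\emph{Degenerate nonlinear programming with a quadratic growth condition},
SIAM J. Optim. 10 (2000), 1116--1135.

\bibitem{AKW} C. J. Argue, F. K{\i}l{\i}n\c{c}-Karzan and A. L. Wang,
\emph{Necessary and sufficient conditions for rank-one generated cones},
Math. Oper. Res. 48 (2023); arXiv:2007.07433.

\bibitem{Arutyunov} A. V. Arutyunov,
\emph{Second-order conditions in extremal problems. The abnormal points},
Trans. Amer. Math. Soc. 350 (1998), 4341--4365.

\bibitem{AK} A. V. Arutyunov and D. Yu. Karamzin,
\emph{Necessary optimality conditions for abnormal problems with geometric
constraints}, Zh. Vychisl. Mat. Mat. Fiz. 47 (2007), 364--375.

\bibitem{Avakov} E. R. Avakov,
\emph{Extremum conditions for smooth problems with equality-type constraints},
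USSR Comput. Math. Math. Phys. 25 (1985), 24--32.

\bibitem{BT} A. Baccari and A. Trad,
\emph{On the classical necessary second-order optimality conditions in the
presence of equality and inequality constraints},
SIAM J. Optim. 15 (2005), 394--408.

\bibitem{BHRV} R. Behling, G. Haeser, A. Ramos and D. S. Viana,
\emph{On a conjecture in second-order optimality conditions},
J. Optim. Theory Appl. 176 (2018); extended version, arXiv:1706.07833.

\bibitem{BS} J. F. Bonnans and A. Shapiro,
\emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{Haeser} G. Haeser,
\emph{An extension of Yuan's lemma and its applications in optimization},
J. Optim. Theory Appl. 174 (2017); arXiv:1704.01109.

\bibitem{Masc} W. F. Mascarenhas,
\emph{A simple canonical form for nonlinear programming problems and its use},
J. Optim. Theory Appl. 181 (2019), 456--469.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis},
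Princeton University Press, 1970.

\bibitem{SX} M. Song and Y. Xia,
\emph{Calabi--Polyak convexity theorem, Yuan's lemma and S-lemma: extensions
and applications}, J. Global Optim. 85 (2023), 743--756.

\bibitem{SZ} J. F. Sturm and S. Zhang,
\emph{On cones of nonnegative quadratic functions},
Math. Oper. Res. 28 (2003), 246--267.

\bibitem{TP} G. T\'oth and D. Petz,
\emph{Extremal properties of the variance and the quantum Fisher information},
Phys. Rev. A 87 (2013), 032324.

\bibitem{Yuan} Y. Yuan,
\emph{On a subproblem of trust region algorithms for constrained optimization},
Math. Program. 47 (1990), 53--63.
\end{thebibliography}
\end{document}
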